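\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Convergence Proof for a Proximal Point Method for Nonsmooth and Nonconvex Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amaral, Bortoloti, Lopes and Silva proposed a proximal point method for composite problems on Hadamard manifolds. Their main convergence theorem states that, under the Kurdyka--\L{}ojasiewicz property, a sequence of iterates with a cluster point converges to a critical point. We give a short, self-contained proof. Each iteration minimizes the objective plus a nonnegative gap function, which supplies all the estimates without subdifferential calculus. Convergence then follows from the monotonicity of one scalar sequence, in place of the usual induction on partial sums and the Cauchy criterion. The proof allows variable parameters and uses the additional hypotheses of the theorem only near the cluster point.
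\end{abstract}

\noindent\textbf{Keywords:} Hadamard manifolds; Proximal point method; Kurdyka--\L{}ojasiewicz property

\medskip
\noindent\textbf{MSC 2020:} 90C26; 90C30; 65K05

\section{Introduction}

This paper concerns the minimization, on a Hadamard manifold, of a function $f=g_1+g_2-h$, where $g_1$ is lower semicontinuous, $g_2$ has a Lipschitz gradient and $h$ is convex. For this problem, Amaral, Bortoloti, Lopes and Silva \cite{ABLS} introduced a Riemannian proximal point method (R-PPM). It extends the Euclidean method of An and Nam \cite{AN} and the difference-of-convex method of Souza and Oliveira \cite{SO}. They proved that its cluster points are critical \cite[Theorem~3.4]{ABLS}. Their main convergence theorem \cite[Theorem~5.2]{ABLS} assumes in addition that the proximal parameter is constant, that $\grad h$ is Lipschitz, and that $f$ has the Kurdyka--\L{}ojasiewicz (KL) property on its domain. It asserts that if the iterates have a cluster point, then they converge to it, and this point is critical.

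We first recall how results of this type are proved. The standard argument is due to Attouch and Bolte \cite{AB} and to Attouch, Bolte and Svaiter \cite{ABS}, and it is the one followed in \cite{ABLS}. One selects an iterate very close to the cluster point and shows, by an induction on partial sums of step lengths, that all later iterates stay in the KL neighborhood. The sequence then has finite length, so it is a Cauchy sequence. See \cite{BCO} for a Riemannian version, \cite{JKM} for locally Lipschitz gradients, and \cite{BMMN} for a recent variant.

Two known arguments avoid this induction, at the price of further hypotheses and tools. The one in \cite{BST}, carried over to manifolds in \cite{HW}, requires a bounded sequence and a KL inequality made uniform over its cluster set. The one in \cite[Section~4]{LT} treats the pure proximal iteration under a global KL inequality, and it rests on an estimate from \cite{BDLM} for the distance between sublevel sets.

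When $h$ is smooth, R-PPM is an intrinsic proximal gradient method. Bergmann, Jasa, John and Pfeffer \cite{BJJP} prove that the cluster points of this method are stationary, assuming curvature bounds, compact sublevel sets and a locally Lipschitz nonsmooth term. They also describe an earlier KL analysis on Hadamard manifolds by Feng et al.\ \cite{FHSYZ}, for which we rely on their account.

In this paper, we prove both theorems of \cite{ABLS} mentioned above by means of two observations. The first is that $x^{k+1}$ minimizes $f+q_k$, where the explicit function $q_k\ge0$ vanishes at $x^k$. Testing this minimality at $x^k$ gives descent. Passing to the limit in it gives both criticality and $f(x^k)\to f(x^*)$ at a cluster point $x^*$. Its first-order condition gives the subgradient bound. The second observation is that, for a desingularizing function $\psi$ and a suitable $\gamma>0$, the quantity
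\[
E_k=d(x^k,x^*)+d(x^k,x^{k-1})+\gamma\,\psi\bigl(f(x^k)-f(x^*)\bigr)
\]
cannot increase once it is small. It tends to zero along a subsequence, so it tends to zero.

Several ingredients are borrowed. The function $f+q_k$ is a Riemannian analogue of the first-order surrogates of Mairal \cite{Mairal}, and taking limits in a surrogate inequality is customary for majorization-minimization methods; see \cite{RHL}. The three inequalities that give $q_k\ge0$ are those used in \cite[Proposition~3.2]{ABLS}. The one-step estimate \eqref{eq:step} below is the standard one from \cite{ABS}. Expressions similar to $E_k$ appear in \cite{ABS}, in \cite[(28)]{ABLS} and in \cite[proof of Theorem~1]{BMMN}, where they serve to select the index at which the induction starts. Our point is that, with the weights above, the expression is itself monotone, so the rest of that argument can be omitted.

The paper has four further sections. Section~\ref{sec:prelim} collects the standard facts that we use. Section~\ref{sec:method} recalls R-PPM and treats its cluster points. Section~\ref{sec:kl} proves the main theorem, and Section~\ref{sec:concl} compares the proof with the original one.

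\section{Preliminaries}\label{sec:prelim}

Let $\M$ be a finite-dimensional Hadamard manifold with distance $d$, and put $\rho_z(x):=\frac12d^2(x,z)$. The following facts are classical; see \cite{Sakai,FO}. Closed balls are compact and geodesically convex. The function $\rho_z(x)$ is smooth in $(x,z)$, with $\grad\rho_z(x)=-\exp_x^{-1}z$. For all $x,y,z\in\M$, the comparison theorem for triangles gives
\begin{equation}\label{eq:tri}
\rho_z(y)-\rho_z(x)\ \ge\ -\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle+\tfrac12d^2(x,y).
\end{equation}

A vector field $V$ is \emph{$L$-Lipschitz} on a convex set if $\|V(y)-\Gamma_{y,x}V(x)\|\le L\,d(x,y)$ on that set, where $\Gamma_{y,x}$ is parallel transport along the geodesic from $x$ to $y$. Integration along this geodesic gives two familiar facts. If $\zeta$ is smooth and $\|\Hess\zeta\|\le H$ on a convex set, then $\grad\zeta$ is $H$-Lipschitz there. If $\zeta$ is differentiable and $\grad\zeta$ is $L$-Lipschitz on $\M$, then (see \cite[Lemma~2.1]{BFM})
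\begin{equation}\label{eq:lip}
\zeta(y)-\zeta(x)\ \le\ \langle\grad\zeta(x),\exp_x^{-1}y\rangle+\tfrac L2d^2(x,y).
\end{equation}

For a convex function $h:\M\to\mathbb R$, the set $\partial h(x)$ consists of the vectors $w\in T_x\M$ such that
\begin{equation}\label{eq:cvx}
h(y)-h(x)\ \ge\ \langle w,\exp_x^{-1}y\rangle\qquad\text{for all }y\in\M.
\end{equation}
Such a function is continuous, $\partial h(x)$ is nonempty, and $\partial h(x)=\{\grad h(x)\}$ wherever $h$ is differentiable \cite{Udriste}. It follows from continuity and \eqref{eq:cvx} that $\partial h$ is locally bounded and has closed graph.

Let $\xi:\M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and finite at $x$. Its Fr\'echet subdifferential $\partial^F\xi(x)$ is the set of vectors $\grad\varphi(x)$, where $\varphi$ is $C^1$ near $x$ and $\xi-\varphi$ has a local minimum at $x$. Its limiting subdifferential $\partial^L\xi(x)$ is the set of limits of vectors $u^j\in\partial^F\xi(y^j)$ with $y^j\to x$ and $\xi(y^j)\to\xi(x)$. We need only the following immediate consequence of these definitions: if $q$ is $C^1$ near $x$, then
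\begin{equation}\label{eq:fermat}
x\text{ minimizes }\xi+q\quad\Longrightarrow\quad-\grad q(x)\in\partial^F\xi(x)\subseteq\partial^L\xi(x).
\end{equation}

\section{The Riemannian Proximal Point Method}\label{sec:method}

Consider the problem
\[
\min_{x\in\M}\ \{f(x):=g_1(x)+g_2(x)-h(x)\}.
\]
Here $g_1:\M\to\mathbb R\cup\{+\infty\}$ is proper and lsc, $g_2:\M\to\mathbb R$ has an $L$-Lipschitz gradient, and $h:\M\to\mathbb R$ is convex. In particular, $f$ is lsc. As in \cite{ABLS}, a point $x^*\in\dom f$ is \emph{critical} if
\[
\bigl(\partial^Lg_1(x^*)+\grad g_2(x^*)\bigr)\cap\partial h(x^*)\ne\emptyset.
\]

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm R-PPM}
\smallskip
\hrule
\begin{itemize}
\item[] \textbf{Step 0.} Choose $x^0\in\dom f$ and parameters $\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(L,+\infty)$. Set $k:=0$.
\item[] \textbf{Step 1.} Take $v^k:=\grad g_2(x^k)$, $w^k\in\partial h(x^k)$ and $z^k:=\exp_{x^k}\bigl((w^k-v^k)/\lambda_k\bigr)$.
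\item[] \textbf{Step 2.} Let $x^{k+1}$ be a minimizer of $g_1+\lambda_k\rho_{z^k}$. Increase $k$ by one and go to Step 1.
\end{itemize}
\hrule
\medskip

The parameters in \cite{ABLS} satisfy $L<\lambda_k\le\lambda_{k+1}\le L+\alpha$, which is a special case of Step~0. There the method stops if $x^{k+1}=x^k$. We repeat that iteration forever instead, so finite termination needs no separate treatment. The growth assumption (A1) of \cite{ABLS} ensures that Step~2 has a solution. Our results hold for every generated sequence, and they use neither (A1) nor a lower bound on $f$.

Put $s_k:=d(x^k,x^{k-1})$ and $a:=(\lambda_{\min}-L)/2>0$, and define the \emph{gap function}
\begin{equation}\label{eq:gap}
q_k(y):=\lambda_k\bigl[\rho_{z^k}(y)-\rho_{z^k}(x^k)\bigr]-\bigl[g_2(y)-g_2(x^k)\bigr]+\bigl[h(y)-h(x^k)\bigr].
\end{equation}
The functions $f+q_k$ and $g_1+\lambda_k\rho_{z^k}$ differ by a constant, so Step~2 says that
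\begin{equation}\label{eq:min}
x^{k+1}\text{ minimizes }f+q_k.
\end{equation}

\begin{proposition}\label{prop:gap}
For all $k\ge0$ and $y\in\M$,
\begin{equation}\label{eq:master}
f(x^{k+1})+a\,s_{k+1}^2\le f(y)+q_k(y).
\end{equation}
In particular, taking $y=x^k$,
\begin{equation}\label{eq:descent}
f(x^{k+1})+a\,s_{k+1}^2\le f(x^k).
\end{equation}
\end{proposition}

\begin{proof}
Let $u:=\exp_{x^k}^{-1}y$. Applying \eqref{eq:tri}, \eqref{eq:lip} and \eqref{eq:cvx} to the three brackets in \eqref{eq:gap} gives
\[
q_k(y)\ge\langle v^k-w^k,u\rangle+\tfrac{\lambda_k}2\|u\|^2-\langle v^k,u\rangle-\tfrac L2\|u\|^2+\langle w^k,u\rangle=\tfrac{\lambda_k-L}{2}\,d^2(y,x^k).
\]
Hence $q_k(x^{k+1})\ge a\,s_{k+1}^2$, and \eqref{eq:master} follows from \eqref{eq:min}.
\end{proof}

Letting $k\to\infty$ in \eqref{eq:master} gives the next result, which contains \cite[Theorem~3.4]{ABLS}.

\begin{theorem}\label{thm:cluster}
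Let $x^*$ be a cluster point of a sequence $\{x^k\}$ generated by R-PPM. Then $x^*$ is a critical point of $f$, $f(x^k)\downarrow f(x^*)$, and $s_k\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:descent} and lower semicontinuity, $f(x^k)$ decreases to a limit $\ell\ge f(x^*)>-\infty$. Thus $x^*\in\dom f$, and $s_k\to0$ by \eqref{eq:descent}.

Take a subsequence along which $(x^k,w^k,\lambda_k)\to(x^*,w^*,\lambda_*)$, with $w^*\in\partial h(x^*)$. Along it, $z^k\to z^*:=\exp_{x^*}\bigl((w^*-\grad g_2(x^*))/\lambda_*\bigr)$, and $q_k$ converges pointwise to the function $q_*$ given by \eqref{eq:gap} with the data $(x^*,z^*,\lambda_*)$. By \eqref{eq:master},
\[
f(x^*)\le\ell\le f(y)+q_*(y)\qquad\text{for all }y\in\M.
\]
Since $q_*(x^*)=0$, this shows that $\ell=f(x^*)$ and that $x^*$ minimizes $f+q_*$, hence also $g_1+\lambda_*\rho_{z^*}$. By \eqref{eq:fermat}, $w^*-\grad g_2(x^*)=\lambda_*\exp_{x^*}^{-1}z^*\in\partial^Lg_1(x^*)$, so $x^*$ is critical.
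\end{proof}

\section{Convergence Under the Kurdyka--\L{}ojasiewicz Property}\label{sec:kl}

We use the KL property in the same form as \cite{ABLS}.

\begin{definition}\label{def:KL}
The function $f$ has the \emph{KL property} at $x^*\in\dom f$ if there are $\nu>0$, a neighborhood $\mathbb V$ of $x^*$, and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$ with $\psi(0)=0$, of class $C^1$ with $\psi'>0$ on $(0,\nu)$, such that
\begin{equation}\label{eq:KL}
\psi'\bigl(f(x)-f(x^*)\bigr)\,d\bigl(0,\partial^Lf(x)\bigr)\ge1\qquad\text{if }x\in\mathbb V\text{ and }0<f(x)-f(x^*)<\nu.
\end{equation}
\end{definition}

To apply \eqref{eq:KL} we need a small subgradient at each iterate near $x^*$. The gap function provides one, because its gradient is Lipschitz and vanishes at the preceding iterate.

\begin{lemma}\label{lem:slope}
Let $\{x^k\}$ be generated by R-PPM, and suppose that $h$ has an $L_h$-Lipschitz gradient on an open ball containing the closed ball $\mathbb B$. Then there is $b>0$ such that
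\[
d\bigl(0,\partial^Lf(x^{k+1})\bigr)\le b\,s_{k+1}\qquad\text{whenever }x^k,x^{k+1}\in\mathbb B.
\]
\end{lemma}

\begin{proof}
As $\grad h-\grad g_2$ is bounded on $\mathbb B$, the points $z^k$ with $x^k\in\mathbb B$ lie in a compact set $Z$. Let $H$ bound the continuous function $\|\Hess\rho_z(y)\|$ for $(y,z)\in\mathbb B\times Z$, and put $b:=\lambda_{\max}H+L+L_h$. If $x^k,x^{k+1}\in\mathbb B$, then $\grad q_k$ is $b$-Lipschitz on $\mathbb B$ by \eqref{eq:gap}, and
\[
\grad q_k(x^k)=-\lambda_k\exp_{x^k}^{-1}z^k-v^k+w^k=0.
\]
So $-\grad q_k(x^{k+1})$ has norm at most $b\,s_{k+1}$. It belongs to $\partial^Lf(x^{k+1})$ by \eqref{eq:min} and \eqref{eq:fermat}.
\end{proof}

We can now prove the main theorem, which contains \cite[Theorem~5.2]{ABLS}.

\begin{theorem}\label{thm:main}
Let $x^*$ be a cluster point of a sequence $\{x^k\}$ generated by R-PPM. Suppose that $h$ has a Lipschitz gradient near $x^*$ and that $f$ has the KL property at $x^*$. Then $x^k\to x^*$, and $x^*$ is a critical point of $f$.
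\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cluster}, $x^*$ is critical, $s_k\to0$ and $r_k:=f(x^k)-f(x^*)\downarrow0$. Fix a closed ball $\mathbb B\subseteq\mathbb V$, with center $x^*$ and radius $\delta>0$, to which Lemma~\ref{lem:slope} applies. For $k\ge1$ so large that $r_k<\nu$, set
\[
E_k:=d(x^k,x^*)+s_k+\tfrac ba\,\psi(r_k),\qquad\Delta_k:=\tfrac ba\bigl[\psi(r_k)-\psi(r_{k+1})\bigr]\ge0.
\]

Suppose that $E_k<\delta$, so that $x^k,x^{k-1}\in\mathbb B$. If $r_k>0$, then \eqref{eq:KL} and Lemma~\ref{lem:slope} give $b\,s_k\psi'(r_k)\ge1$. The concavity of $\psi$ and \eqref{eq:descent} then yield
\[
s_k\Delta_k\ \ge\ b\,s_k\psi'(r_k)\,\frac{r_k-r_{k+1}}{a}\ \ge\ s_{k+1}^2.
\]
If $r_k=0$, then $s_{k+1}=0$ by \eqref{eq:descent}. In both cases,
\begin{equation}\label{eq:step}
2s_{k+1}\le2\sqrt{s_k\Delta_k}\le s_k+\Delta_k,
\end{equation}
and the triangle inequality gives $E_{k+1}-E_k\le2s_{k+1}-s_k-\Delta_k\le0$.

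Therefore $\min\{E_k,\delta\}$ is nonincreasing. It tends to $0$ along any subsequence on which $x^k\to x^*$. Hence $E_k\to0$, and so $d(x^k,x^*)\to0$.
\end{proof}

Three remarks complete this section. First, the KL property is often required only at points where $\partial^Lf$ is nonempty. This suffices here: $x^*$ minimizes $f+q_*$ and $q_*$ is $C^1$ near $x^*$, so $\partial^Lf(x^*)\ne\emptyset$ by \eqref{eq:fermat}.

Second, finite length was not used, but it follows. If $E_p<\delta$, then \eqref{eq:step} holds for all $k\ge p$, and summation gives $\sum_{k>p}s_k\le s_p+\frac ba\psi(r_p)$.

Third, \cite[Lemma~5.1]{ABLS} states its estimate for all large $k$, although a cluster point does not by itself bound the whole sequence. The proof above avoids this difficulty, since it uses Lemma~\ref{lem:slope} only when two consecutive iterates lie in $\mathbb B$.

\section{Conclusions}\label{sec:concl}

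We have proved the main convergence theorem of \cite{ABLS} from the elementary facts of Section~\ref{sec:prelim}, without any result of \cite{ABLS} or any abstract KL convergence theorem. The minimality property \eqref{eq:min} replaces the sum rule for limiting subdifferentials, the passage to the limit in subgradients of $g_1$, and the three-term parallel transport estimate of the original proof. The monotonicity of $\min\{E_k,\delta\}$ replaces the choice of a starting index, the induction on partial sums, the finite length estimate and the Cauchy criterion. The resulting statement is also more general: the parameters may vary, the KL property is needed only at the cluster point, and $\grad h$ has to be Lipschitz only near that point.

\end{document}
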